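# On the subdifferential of convex functions of the tensor spectrum: a short proof and a correction for symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis' formulas give the conjugate and the subdifferential of a convex function of the singular values of a matrix. Chrétien and Wei stated the same formulas for symmetric tensors and for orthogonally decomposable (odeco) tensors. We show that their main result, the symmetric case, is false as stated for every order $D\ge 3$ and dimension $n\ge 2$, already for the nuclear norm. We give a short proof of a corrected, complete characterization, valid on any subspace of cubic tensors. We also determine exactly which symmetric tensors obey the original formulas. The same argument proves the odeco case in a few lines. No structure theorem for tensors is used.

**Contents.** 1. Introduction. 2. Basics on tensors. 3. Two results on the spectrum. 4. The subdifferential of functions of the spectrum. 5. The subdifferential of tensor Schatten norms. 6. Conclusion and perspectives.

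## 1. Introduction

### 1.1. Background

A tensor of low rank is often estimated by solving a problem such as
$$\min_X\ \|b-\mathcal A(X)\|+F(X),$$
where the penalty $F$ depends on the singular values of the matricizations of $X$; see [5, 12]. Optimality conditions for this problem involve the subdifferential of $F$.

For matrices, this subdifferential was found by Watson [13] and Lewis [7]. Lewis derives it from von Neumann's trace inequality [9] through the identity $(f\circ\sigma)^*=f^*\circ\sigma$. Jeong and Gowda [6] treat this argument abstractly. They observe that such an identity amounts to von Neumann's bound being attained with any prescribed spectrum. For tensors, Tomioka and Suzuki [12, Lemma 1] computed the duals of the Schatten norms as infima over decompositions.

Chrétien and Wei [2] stated Lewis' identity, and the resulting description of subgradients, for symmetric tensors [2, Theorem 4.2, Corollary 4.3] and for odeco tensors [2, Theorem 4.4, Corollary 4.5]. Their proofs rely on the block structure of the equality case in a tensor von Neumann inequality [1]. All references to [2] are to the 2016 arXiv text; we have not compared the journal version.

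Our aim is a simpler proof. The symmetric statement cannot be proved as written, since Proposition 4.3 is a counterexample. What is true is that the subgradients are the *symmetrizations* of the tensors that satisfy Lewis' conditions in one mode. Symmetrization can change the spectrum.

The proof regards a tensor as a tuple of matrices. It combines Lewis' argument with the usual rule for composition with a linear map [11, Theorems 16.3 and 23.9]. Both are classical, and we prove them in the form needed. For Schatten norms, the conjugate formula so obtained is that of [12]. To our knowledge, the counterexample and the exact range of validity of the original formulas (Theorem 4.4) are new.

Section 2 contains the definitions and Section 3 two elementary lemmas. The main results are in Section 4, and Section 5 applies them to Schatten norms.

### 1.2. Notations

#### 1.2.1. Convex functions

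For a function $h$ on a Euclidean space, $h^*(y)=\sup_x\,\langle x,y\rangle-h(x)$ is its conjugate and $\partial h$ its subdifferential. Directly from the definitions,
$$y\in\partial h(x)\iff h(x)+h^*(y)=\langle x,y\rangle. \tag{1}$$
We quote two textbook facts about a real-valued convex function $h$.

- One has $h^{**}=h$ [11, Theorem 12.2].
- (Hahn–Banach.) A linear form on a subspace that is bounded above by $h$ extends to a linear form on the whole space that is bounded above by $h$ [10, Theorem III.5].

We call $f:(\mathbb R^n)^D\to\mathbb R$ *admissible* if it is convex and is unchanged by permutations and sign changes of the entries within any one of its $D$ arguments. We call it *mode-symmetric* if it is unchanged by permutations of these arguments.

#### 1.2.2. Matrices and tensors

Fix $D\ge2$ and put $m=n^{D-1}$. For $A\in\mathbb R^{n\times m}$, let $s(A)\in\mathbb R^n$ list the singular values in nonincreasing order, and let $\|A\|=s_1(A)$. Two matrices are *aligned* if
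$$A=\sum_{i=1}^n s_i(A)\,u_iv_i^t,\qquad B=\sum_{i=1}^n s_i(B)\,u_iv_i^t$$
with the same orthonormal families $(u_i)$ and $(v_i)$. This is how we read "the same singular spaces" in [2], where the phrase stands for equality in von Neumann's inequality.

Let $\mathbb T$ be the space of $n\times\cdots\times n$ tensors with $D$ modes, with the entrywise scalar product. The matricization $X_{(d)}\in\mathbb R^{n\times m}$ has in row $i$ the entries of $X$ with $i_d=i$. The map $X\mapsto X_{(d)}$ is an isometry, with inverse $\mathcal T^{(d)}$. The product $X\times_dG$ is defined by $(X\times_dG)_{(d)}=GX_{(d)}$. Two tensors are *aligned* if their mode-$d$ matricizations are aligned for every $d$.

## 2. Basics on tensors

### 2.1. Spectrum and norms

With the normalization of [2], put
$$\sigma^{(d)}(X)=s(X_{(d)}),\qquad \sigma(X)=D^{-1/2}\big(\sigma^{(1)}(X),\dots,\sigma^{(D)}(X)\big).$$
For $1\le p,q<\infty$ and $\lambda>0$, the Schatten norm is
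$$\|X\|_{p,q}=\lambda\Big(\sum_{d=1}^D\|\sigma^{(d)}(X)\|_p^q\Big)^{1/q}.$$
The nuclear norm $\|X\|_*$ is the case $p=q=1$, $\lambda=1/D$.

Orthogonal changes of basis in the modes multiply each matricization on both sides by orthogonal matrices. They therefore preserve scalar products, spectra and alignment. If the basis in each mode $d$ consists of left singular vectors of $Y_{(d)}$, then the rows of $Y_{(d)}$ become orthogonal, with norms $\sigma_i^{(d)}(Y)$. We call these *singular coordinates* for $Y$. This is the higher order SVD of [3].

### 2.2. Symmetric and odeco tensors

Let $\mathbb S\subset\mathbb T$ be the subspace of tensors invariant under permutations of their $D$ indices. The orthogonal projection onto $\mathbb S$ is the average $\operatorname{Sym}$ over these permutations. For $Y\in\mathbb S$, the Gram matrices $Y_{(d)}Y_{(d)}^t$ coincide. Singular coordinates can then be chosen with the same basis in all modes, and this change of basis preserves $\mathbb S$.

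A tensor is *odeco* if it equals $\sum_i\alpha_i\,u_i^{(1)}\otimes\cdots\otimes u_i^{(D)}$, where $\alpha_1\ge\alpha_2\ge\dots>0$ and each family $(u_i^{(d)})_i$ is orthonormal.

In both cases $\sigma^{(d)}(Y)$ is a vector $y$ independent of $d$. We then say that $Y$ has *common spectrum* $y$.

### 2.3. Split tensors

**Definition 2.1.** A tensor $Y$ with common spectrum $y$ is *split* if, in singular coordinates,
$$Y_{i_1\dots i_D}\neq0\ \Longrightarrow\ y_{i_1}=\dots=y_{i_D}. \tag{2}$$

In these coordinates $G_d=Y_{(d)}Y_{(d)}^t$ equals $\operatorname{diag}(y)^2$. Thus (2) is equivalent to
$$Y\times_1G_1=\dots=Y\times_DG_D, \tag{3}$$
and does not depend on the choice of singular coordinates. Odeco tensors are split, since they are diagonal in suitable singular coordinates. In particular, every tensor is split when $D=2$.

## 3. Two results on the spectrum

### 3.1. The von Neumann inequality

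Only the matrix inequality is needed. We recall a proof along known lines; for the use of $A+B$, compare [8] and [6, Proposition 2.2].

**Lemma 3.1.** *For $A,B\in\mathbb R^{n\times m}$ we have $\langle A,B\rangle\le\langle s(A),s(B)\rangle$, with equality if and only if $A$ and $B$ are aligned.*

*Proof.* Let $a=s(A)$, $b=s(B)$ and $a_{n+1}=b_{n+1}=0$. An SVD gives $A=\sum_k(a_k-a_{k+1})A_k$, where $A_k=\sum_{i\le k}u_iv_i^t$ has operator norm one. Decompose $B$ in the same way, using its own SVD. Then $\langle A_k,B_l\rangle=\sum_{i\le k}u_i^tB_lv_i\le k$, and likewise $\langle A_k,B_l\rangle\le l$. Hence
$$\langle A,B\rangle\le\sum_{k,l}(a_k-a_{k+1})(b_l-b_{l+1})\min(k,l)=\langle a,b\rangle .$$

Aligned matrices give equality. Conversely, assume equality and put $c=s(A+B)$. Then
$$\|a+b\|_2^2=\|c\|_2^2=\langle A+B,A\rangle+\langle A+B,B\rangle\le\langle c,a+b\rangle,$$
so $c=a+b$. Choose unit vectors with $u^t(A+B)v=a_1+b_1$. Then $u^tAv=\|A\|$, which forces $Av=a_1u$ and $A^tu=a_1v$. The same holds for $B$. Both matrices thus restrict to maps $v^\perp\to u^\perp$, which carry the remaining singular values and again give equality. Conclude by induction on $n$. ∎

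### 3.2. An obstruction to prescribing the spectrum

One can change the singular values of a matrix while keeping its singular vectors. For a tensor, the modes constrain one another. The comparison of rows below comes from [1].

**Lemma 3.2.** *Let $Y$ have common spectrum $y$, and let $c>0$ and $\rho\ne1$. Suppose that $X$ is aligned with $Y$ and that $\sigma_i^{(d)}(X)=c\,y_i^\rho$ for all $d$ whenever $y_i>0$. Then $Y$ is split.*

*Proof.* Use the shared left singular vectors as coordinates. If $y_i>0$, then row $i$ of $X_{(d)}$ is $c\,y_i^{\rho-1}$ times row $i$ of $Y_{(d)}$. If $Y_{i_1\dots i_D}\ne0$, then every $y_{i_d}$ is positive, and $c\,y_{i_d}^{\rho-1}=X_{i_1\dots i_D}/Y_{i_1\dots i_D}$ is independent of $d$. ∎

## 4. The subdifferential of functions of the spectrum

Let $\mathbb E$ be a subspace of $\mathbb T$, with orthogonal projection $P$. Let $F$ be the restriction of $f\circ\sigma$ to $\mathbb E$. Its conjugate and subdifferential are taken in $\mathbb E$. The assertions made in [2] for symmetric and for odeco tensors are
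$$F^*(Y)=f^*(\sigma(Y)), \tag{C}$$
$$Y\in\partial F(X)\iff Y\text{ is aligned with }X\ \text{ and }\ \sigma(Y)\in\partial f(\sigma(X)). \tag{S}$$

### 4.1. Lewis' characterization through tuples of matrices

Let $\mathbb M=(\mathbb R^{n\times m})^D$, with $s$ and alignment defined componentwise. Define $L:\mathbb E\to\mathbb M$, with adjoint $L^*$, by
$$LX=D^{-1/2}(X_{(1)},\dots,X_{(D)}),\qquad L^*M=D^{-1/2}P\sum_{d=1}^D\mathcal T^{(d)}(M_d).$$
Then $L$ is an isometry and $\sigma(X)=s(LX)$. For $A,M\in\mathbb M$, the definition of $f^*$ and Lemma 3.1 give
$$f(s(A))+f^*(s(M))\ \ge\ \langle s(A),s(M)\rangle\ \ge\ \langle A,M\rangle. \tag{4}$$
The two ends are equal exactly when $s(M)\in\partial f(s(A))$ and $M$ is aligned with $A$.

**Theorem 4.1.** *Let $f$ be admissible and let $\mathbb E$ be any subspace of $\mathbb T$. Then $F$ is convex, and for all $X,Y\in\mathbb E$,*
$$F^*(Y)=\min\{f^*(s(M)):\ L^*M=Y\}, \tag{5}$$
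$$\partial F(X)=\{L^*M:\ M\text{ aligned with }LX,\ \ s(M)\in\partial f(\sigma(X))\}. \tag{6}$$

*Proof.* We begin with Lewis' identity
$$f(s(A))=\sup_{M\in\mathbb M}\ \langle A,M\rangle-f^*(s(M)).$$
The inequality $\ge$ is (4). For the converse, take $z\in(\mathbb R^n)^D$ and form $M$ by substituting $z$ for the singular values in SVDs of the components of $A$. Since $f^*$ inherits the invariances of $f$, this $M$ gives the value $\langle s(A),z\rangle-f^*(z)$. The supremum over $z$ is $f^{**}(s(A))=f(s(A))$. The identity shows that $f\circ s$, and hence $F=f\circ s\circ L$, is convex.

If $L^*M=Y$, then (4) with $A=LX$ gives $F^*(Y)\le f^*(s(M))$. Since $L^*LY=Y$, this proves (5) when $F^*(Y)=+\infty$. Otherwise, the linear form $LX\mapsto\langle X,Y\rangle$ on $L\mathbb E$ is bounded above by $f\circ s+F^*(Y)$. By Hahn–Banach it extends to a form $\langle\cdot,M\rangle$ on $\mathbb M$ with the same bound. Then $L^*M=Y$. Apply the bound to the tuple obtained by substituting $z$ for the singular values of $M$. This gives $\langle z,s(M)\rangle\le f(z)+F^*(Y)$ for all $z$, that is, $f^*(s(M))\le F^*(Y)$. So (5) holds.

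By (1) and (5), $Y\in\partial F(X)$ if and only if some $M$ with $L^*M=Y$ makes the two ends of (4) equal for $A=LX$. This is (6). ∎

Formula (C) thus says that the minimum in (5) is attained at the particular tuple $M=LY$.

### 4.2. The symmetric case

#### 4.2.1. A closed form for the subdifferential

**Corollary 4.2.** *Let $\mathbb E=\mathbb S$, let $f$ be admissible, and put $g(x)=f(D^{-1/2}(x,\dots,x))$. For every $X\in\mathbb S$,*
$$\partial F(X)=\big\{\operatorname{Sym}Z:\ Z\in\mathbb T,\ \ Z_{(1)}\text{ aligned with }X_{(1)},\ \ \sigma^{(1)}(Z)\in\partial g(\sigma^{(1)}(X))\big\}.$$

*Proof.* On $\mathbb S$ we have $F(X)=g(s(X_{(1)}))$. The proof of Theorem 4.1 applies to any linear isometry into a space of tuples of matrices. Apply it to $g$ and to $X\mapsto X_{(1)}$, whose adjoint is $\operatorname{Sym}\circ\,\mathcal T^{(1)}$. ∎

#### 4.2.2. A counterexample to (C) and (S)

Let $E_d$ be the tensor product with $e_2$ in position $d$ and $e_1$ in all other positions. The symmetric tensor $W=E_1+\dots+E_D$ is known in quantum information as the W state [4].

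**Proposition 4.3.** *Let $n\ge2$, $D\ge3$, and $\mathbb E=\mathbb S$ or $\mathbb T$. Let $f(z)=D^{-1/2}\sum_d\|z_d\|_1$, so that $F=\|\cdot\|_*$. Put $r=\sqrt{D-1}$ and $Y=\frac{1+r}{D}W$. Then*
$$Y\in\partial F(W),\qquad F^*(Y)=0,\qquad f^*(\sigma(Y))=+\infty .$$
*In particular, (C) and (S) fail for symmetric tensors.*

*Proof.* The matrix $W_{(d)}$ has two nonzero rows, which are orthogonal. The first carries the $E_k$ with $k\neq d$ and has norm $r$. The second carries $E_d$ and has norm $1$. Normalizing the first row gives the tensor
$$Q_d=E_d+r^{-1}\sum_{k\ne d}E_k,\qquad \|(Q_d)_{(d)}\|=1 .$$
The average of the $Q_d$ is $Y$. So Lemma 3.1 gives $\langle Y,Z\rangle\le\|Z\|_*$ for all $Z\in\mathbb T$. At $Z=W$ both sides equal $1+r$. Hence $Y\in\partial F(W)$ and $F^*(Y)=0$.

On the other hand, $f^*(\sigma(Y))$ is finite only if $\|Y_{(d)}\|\le1$ for all $d$. Since $r>1$,
$$\|Y_{(d)}\|=\frac{r+r^2}{1+r^2}>1 .$$
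So $f^*(\sigma(Y))=+\infty$, and by (1), $\sigma(Y)$ is not a subgradient of $f$ at any point. ∎

Changing the normalization does not help. The two nonzero singular values of $Y_{(d)}$ have ratio $r$, whereas [2, Theorem 5.2(1)] requires them to be equal. The gap in the proof of [2, Theorem 4.2] is the step that realizes a prescribed spectrum, with equality in von Neumann's inequality, inside the support of the core tensor. The only symmetric tensors supported within the support of $W$ are its multiples.

### 4.3. The split and odeco cases

#### 4.3.1. Proving (C) and (S) wherever they hold

**Theorem 4.4.** *Let $\mathbb E=\mathbb S$ or $\mathbb T$, and let $Y\in\mathbb E$ have common spectrum $y$. The following are equivalent:*

*(a) $Y$ is split;*

*(b) (C) holds for every admissible mode-symmetric $f$;*

*(c) (S) holds for every such $f$ and every $X\in\mathbb E$.*

*Proof.* (a)⇒(b). By (4), $F^*(Y)\le f^*(\sigma(Y))$. For the converse, recall that $f^*(\sigma(Y))$ is the supremum of the concave function
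$$z\mapsto\langle z,\sigma(Y)\rangle-f(z).$$
The sign changes and the two kinds of permutations in Section 1.2.1 generate a finite group. The function above is invariant under the stabilizer of $\sigma(Y)$ in this group, so averaging $z$ over the stabilizer does not decrease it. (In [2] the average is taken over the modes only.) We may therefore assume that
$$z=D^{-1/2}(x,\dots,x),\qquad x_i=x_j\ \text{ if }y_i=y_j,\qquad x_i=0\ \text{ if }y_i=0 .$$
Thus $x_i=\varphi(y_i)\,y_i$ for some real function $\varphi$. In singular coordinates for $Y$, chosen as in Section 2.2 if $\mathbb E=\mathbb S$, set
$$X_{i_1\dots i_D}=\varphi(y_{i_1})\,Y_{i_1\dots i_D}.$$
By (2), the factor $\varphi(y_{i_1})$ may be replaced by any $\varphi(y_{i_d})$. Hence $X\in\mathbb E$, and each $X_{(d)}$ has orthogonal rows of norms $|x_i|$. It follows that $F(X)=f(z)$ and $\langle X,Y\rangle=\langle x,y\rangle=\langle z,\sigma(Y)\rangle$. So $F^*(Y)\ge\langle z,\sigma(Y)\rangle-f(z)$, as required.

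(b)⇒(c). Combine (1), (C) and the equality case of (4), with $A=LX$ and $M=LY$.

(c)⇒(a). Take $f(z)=\frac14\sum_{d,i}z_{d,i}^4$. Then $F$ is continuous and $F(X)\ge\langle X,X\rangle^2/(4nD)$. So $\langle X,Y\rangle-F(X)$ has a maximizer $X\in\mathbb E$, and $Y\in\partial F(X)$. By (S), $X$ is aligned with $Y$ and $\sigma_i^{(d)}(X)=(Dy_i)^{1/3}$. Lemma 3.2 shows that $Y$ is split. ∎

#### 4.3.2. Odeco tensors

**Corollary 4.5.** *Let $\mathbb E=\mathbb T$, and let $f$ be admissible and mode-symmetric. Then (C) and (S) hold for every odeco $Y$ and every $X\in\mathbb T$. Moreover, $\partial F(X)$ contains the closed convex hull of the odeco tensors that satisfy the right side of (S).*

*Proof.* Odeco tensors are split, and subdifferentials are closed and convex. ∎

This gives [2, Theorem 4.4 and Corollary 4.5], without requiring the base point $X$ to be odeco.

**Remark 4.6.** Convexity is a standing assumption in [2, Section 4], and mode symmetry is used in both conjugate computations there. Invariance within each argument, which is Lewis' hypothesis, is not written in [2]. None of the three invariances can be dropped from (C), even for diagonal tensors.

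- *Signs.* For $f(z)=\sum_{d,i}(z_{d,i}+1)^2$, we have $F^*(0)=-nD$ and $f^*(0)=0$.
- *Permutations of entries, and of modes.* For $f(z)=\sum_d|z_{d,1}|$, and for $f(z)=\|z_1\|_1$, the function $F$ is a norm, so $F^*$ vanishes near $0$. Yet $f^*(\sigma(Y))=+\infty$ for every diagonal $Y$ with two nonzero entries.

## 5. The subdifferential of tensor Schatten norms

Let $\mathbb E=\mathbb S$ or $\mathbb T$, and let $F=\|\cdot\|_{p,q}$. This norm corresponds to the admissible function
$$f(z)=\lambda\sqrt D\Big(\sum_d\|z_d\|_p^q\Big)^{1/q}.$$
Let $X\in\mathbb E$ be nonzero with common spectrum $x$; this covers symmetric and odeco tensors. Put $\kappa=\lambda D^{1/q}$ and $G_d=X_{(d)}X_{(d)}^t$. Powers of $G_d$ are taken on its range and are zero on its kernel.

The equality case of Hölder's inequality gives
$$\partial f(\sigma(X))=\{\kappa D^{-1/2}(w_1,\dots,w_D):\ w_d\in\partial\|\cdot\|_p(x)\}. \tag{7}$$
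So (6) becomes
$$\partial F(X)=\Big\{\frac\kappa D\,P\sum_d\mathcal T^{(d)}(M_d):\ M_d\text{ aligned with }X_{(d)},\ \ s(M_d)\in\partial\|\cdot\|_p(x)\Big\}. \tag{8}$$

### 5.1. The case $p>1$

**Theorem 5.1.** *For $p>1$ and $q\ge1$, the only subgradient of $F$ at $X$ is*
$$\frac{\kappa}{D\,\|x\|_p^{p-1}}\sum_{d=1}^DX\times_dG_d^{\,p/2-1}.$$

*Proof.* In (8) we must have $s_i(M_d)=(x_i/\|x\|_p)^{p-1}$. Alignment then means that $M_d=\|x\|_p^{1-p}G_d^{\,p/2-1}X_{(d)}$. The resulting sum is symmetric when $X$ is, so $P$ may be omitted. ∎

### 5.2. The case $p=1$ and the nuclear norm

**Theorem 5.2.** *For $p=1$ and $q\ge1$, the subgradients of $F$ at $X$ are exactly the tensors*
$$\frac\kappa D\sum_{d=1}^D\Big(X\times_dG_d^{-1/2}+P\,\mathcal T^{(d)}(Z_d)\Big),$$
*where $\|Z_d\|\le1$, $X_{(d)}^tZ_d=0$ and $Z_dX_{(d)}^t=0$. For the nuclear norm, $\kappa=1$.*

*Proof.* In (8) we must have $s_i(M_d)=1$ when $x_i>0$, and $s_i(M_d)\le1$ otherwise. In a shared SVD, the terms of $M_d$ with $x_i>0$ add up to $G_d^{-1/2}X_{(d)}$. The other terms add up to a matrix $Z_d$ as stated.

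Conversely, take such a $Z_d$. An SVD of $Z_d$, viewed as a map $\ker X_{(d)}\to\ker X_{(d)}^t$, completes the singular pairs of $X_{(d)}$ with $x_i>0$. Hence $M_d=G_d^{-1/2}X_{(d)}+Z_d$ satisfies the conditions in (8). As before, $P$ fixes $\sum_dX\times_dG_d^{-1/2}$. ∎

At an odeco tensor, these two theorems give the whole subdifferential, whereas [2] aims only at a subset.

### 5.3. Remarks on the origin and on generic tensors

Every tuple is aligned with $0$. With $p^*$ and $q^*$ the conjugate exponents, (6) therefore gives
$$\partial F(0)=\Big\{\lambda P\sum_d\mathcal T^{(d)}(M_d):\ \big\|\big(\|s(M_d)\|_{p^*}\big)_{d}\big\|_{q^*}\le1\Big\}.$$
For $\mathbb E=\mathbb T$ this is the dual ball found in [12].

The failure in Proposition 4.3 is typical. Let $p\ne2$, and suppose that some $Y$ satisfies the right side of (S) at $X$. By (7), $\sigma_i^{(d)}(Y)$ is a fixed positive multiple of $x_i^{p-1}$ whenever $x_i>0$. Lemma 3.2, with $X$ and $Y$ exchanged, shows that $X$ is split. But (3) is a polynomial condition on $\mathbb S$, and $W$ violates it when $n\ge2$ and $D\ge3$. For these $n$ and $D$, the set described by (S) is thus empty for an open dense set of symmetric $X$, although the subdifferential is never empty.

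## 6. Conclusion and perspectives

The conjugate and the subdifferential of an admissible function of the tensor spectrum follow from the matrix trace inequality and one linear extension. Lewis' formulas hold unchanged at split tensors, which include the odeco ones. At every other symmetric tensor they fail for some $f$, and must be replaced by (5) and (6). It would be useful to know which other tensors admit a closed form for the minimum in (5), since this would give explicit dual norms.
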